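# A Note on How Fast Distributed Filters Can Approach the Kalman–Bucy Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ODEFTC algorithm is designed to approach the centralized Kalman–Bucy filter as its consensus gain $\kappa$ grows. We determine how far such a result can be improved. We consider linear time-varying systems with a stable centralized filter, and smooth, stable, finite-dimensional distributed filters, linear or not, whose nodes read their neighbors' states and are driven additively by their own measurements. We bound the excess mean-square error of each node from below by the reciprocal of the rate at which the filter contracts volume. If the sensor models have bounded derivatives, the constant in this bound is asymptotically exact on every connected graph. In particular, the gap of ODEFTC cannot decay faster than $1/\kappa$, except in degenerate cases. For time-invariant systems and linear time-invariant filters of any order, we also show that, under a large budget on the sum of the moduli of the poles, a sensor $d$ hops away contributes to the optimal excess error with a weight between $(d-\frac12)^2$ and $d^2$.

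## 1 Introduction

In distributed state estimation, each node of a sensor network reconstructs the state of a noisy linear system from its own measurements and the messages of its neighbors. The benchmark is the centralized Kalman–Bucy filter [1]. For linear time-invariant (LTI) systems, a consensus filter comes arbitrarily close to it when the consensus gain $\kappa$ is large [2]. The ODEFTC algorithm [3] extends this design to linear time-varying (LTV) systems. Perez Salesa, Aldana-López and Sagüés [4] bound its covariance gap by a function $b(\kappa)$ that vanishes as $\kappa\to\infty$, and their proof points to the order $1/\kappa$.

The nodes of ODEFTC agree exactly on the information matrix through a nonlinear protocol. Their estimates agree only approximately, through a linear protocol that becomes stiffer as $\kappa$ grows [4, Remark 4]. This raises the question of whether nonlinear couplings or additional states could close the gap faster. The works above analyze particular algorithms, as does [5] in discrete time. Lower bounds are known for linear consensus and formation networks with limited gains or total edge weight [6–8], and for estimation over noisy channels [9]. They do not settle the question, because here the links are noiseless, the filter is arbitrary, and the size of a gain can be changed by rescaling the states.

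We therefore use two costs that are unaffected by rescaling. The first is the volume contraction rate, which for ODEFTC grows linearly with $\kappa$. Theorem 1 gives the exact asymptotic trade-off between this rate and the excess error, for LTV systems with bounded sensor derivatives and smooth stable filters. The second is the sum of the moduli of the poles of an LTI filter. Theorem 2 shows that, under this cost, the excess error grows with the square of the hop distance.

Several ingredients are known. For stationary diffusions, the contraction rate equals a Fisher information [10, Proposition 1.4], see also [11], and Fisher information links accuracy and information flow in physical sensors [12]. Lemma 1 is a finite-horizon version of this mechanism that needs no stationary density. Lemma 3 uses a weakly damped form of proportional-integral consensus [13]. Lemma 4 combines a Bode-type integral [14] with Szegő's way of bounding a weighted norm by a logarithmic integral [15]. To our knowledge, the two theorems are new. Their proofs do not use the results of [2–4].

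## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. The pseudoinverse of $X$ is $X^\dagger$. The long-run average of a function is $\langle \phi\rangle=\limsup_{T\to\infty}T^{-1}\int_0^T\phi\,dt$. UES means uniformly exponentially stable. Time arguments are usually omitted, and $c$ is a constant whose value may change.

### 2.2 Distributed Filters and the ODEFTC Algorithm

The state $x\in\mathbb R^n$ and the measurements of $N\ge2$ nodes satisfy

$$dx=Ax\,dt+W^{1/2}dw,\qquad dy_j=C_jx\,dt+dv_j .$$

Here $w,v_1,\dots,v_N$ are independent standard Wiener processes, independent of $x(0)\sim\mathcal N(x_0,P_0)$. A measurement noise covariance $R_j$ is absorbed by multiplying $dy_j$ by $R_j^{-1/2}$. We put $G_j=C_j^\top C_j$ and $G=\sum_jG_j$, and stack the $y_j$, $v_j$, $C_j$ into $y$, $v$, $C$.

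The graph is undirected and connected. It has $\ell$ edges, Laplacian $Q$, algebraic connectivity $\lambda_{\mathcal G}$, neighbor sets $\mathcal N_j$, hop distances $d_{ij}$ and diameter $\bar d$.

In a *distributed filter*, node $j$ has a state $z_j$ of any finite dimension, and

$$dz_j=f_j(t,z)\,dt+B_j(t)\,dy_j,\qquad \hat x_j=g_j(t,z_j), \tag{1}$$

where $f_j$ depends only on $t$, $z_j$ and the $z_k$ with $k\in\mathcal N_j$. The design may use the whole model. ODEFTC is the case $z_j=\hat x_j$ with

$$d\hat x_j=A\hat x_j\,dt+NP_jC_j^\top(dy_j-C_j\hat x_j\,dt)+\kappa P_j\sum_{k\in\mathcal N_j}(\hat x_k-\hat x_j)\,dt . \tag{2}$$

The matrices $P_j(t)$ are deterministic, so they count as coefficients and not as states.

### 2.3 Optimal Centralized Filter

Let $P$ solve $\dot P=AP+PA^\top+W-PGP$ with $P(0)=P_0$. Put $K_j=PC_j^\top$, $K=[K_1,\dots,K_N]$ and $A_c=A-PG$. The Kalman–Bucy estimate starts at $x_0$ and satisfies

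$$d\hat x=A_c\hat x\,dt+K\,dy=A\hat x\,dt+K\,d\nu, \tag{3}$$

where the innovation $d\nu=dy-C\hat x\,dt$ is a standard Wiener process. Let $\mathcal P_i=\mathbb E\{(x-\hat x_i)(x-\hat x_i)^\top\}$. Since $\hat x$ is the conditional mean,

$$\mathcal P_i-P=\mathbb E\{(\hat x-\hat x_i)(\hat x-\hat x_i)^\top\}. \tag{4}$$

### 2.4 Assumptions

**Assumption 1.** The matrices $A,W,C_j$ are continuous and bounded, $P$ is bounded, and $A_c$ is UES.

**Assumption 2.** Each $G_j$ has a continuous bounded derivative.

The conditions on $P$ and $A_c$ follow from uniform complete observability and controllability [1]. Assumption 2 corresponds to [4, Assumption 3] and is not needed for the lower bounds.

We call the filter (1) *admissible* if the following hold.

- **(F1)** The functions $f$, $\partial f/\partial z$, $B_j$, $g_j$ are continuous, and $g_j$ is Lipschitz in $z_j$, uniformly on bounded time intervals.
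- **(F2)** The initial state $z(0)$ is Gaussian with nonsingular covariance and independent of $(x,v)$. The solution exists for all $t\geq0$, and $\mathbb E\{|z|^2+|f|^2+|\operatorname{div}f|\}$ is bounded on bounded intervals.
- **(F3)** There is a process $\bar z$, determined by the trajectory of $x$, with $\sup_t\mathbb E|z(t)-\bar z(t)|^2<\infty$.

Condition (F3) expresses stability. ODEFTC satisfies it with $\bar z=(x,\dots,x)$ when its error dynamics are UES. The random initialization prevents a designer from adding unstable states that are never excited.

### 2.5 Error and Cost of a Filter

The *excess error* of node $i$ and the *contraction rates* of the distributed and centralized filters are

$$J_i=\langle\operatorname{tr}(\mathcal P_i-P)\rangle,\qquad \mathcal D=\langle-\mathbb E\operatorname{div}_zf\rangle,\qquad \mathcal D_c=\langle-\operatorname{tr}A_c\rangle .$$

An *LTI filter* has $f=Fz$ and $g_j=H_jz_j$, with constant $F,B_j,H_j$ and $F$ Hurwitz. Its contraction rate is $\mathcal D=-\operatorname{tr}F$. Its *pole sum* $\Lambda\ge\mathcal D$ is the sum of the moduli of the eigenvalues of $F$, with multiplicity.

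## 3 Limits of Distributed Estimation

Define

$$\sigma_i=\big\langle\operatorname{tr}\big(P(G-G_i)P\big)^{1/2}\big\rangle,\qquad \sigma=\big\langle\operatorname{tr}(PGP)^{1/2}\big\rangle .$$

**Theorem 1.** *Let Assumption 1 hold. Infima are over admissible filters.*

1. *Every admissible filter with finite $\mathcal D$ and $J_i$ satisfies*
$$J_i\,(\mathcal D+\mathcal D_c)\ge\tfrac12\sigma_i^2 .$$
2. *If Assumption 2 also holds, then for every node $i$,*
$$\lim_{D\to\infty}\ D\inf_{\mathcal D\le D}J_i=\tfrac12\sigma_i^2 .$$
3. *Under both assumptions, as $D\to\infty$,*
$$\tfrac12\big(1-\tfrac1N\big)^2\sigma^2-o(1)\le D\inf_{\mathcal D\le D}\max_iJ_i\le\tfrac12\sigma^2+o(1).$$

**Corollary 1.** *Let Assumption 1 hold. Suppose that in (2) the $P_j$ are continuous, $P_j-P\to0$, and the error dynamics are UES. Then*

$$n\limsup_{t\to\infty}\|\mathcal P_i-P\|\ \ge\ J_i\ \ge\ \frac{\sigma_i^2}{2(N+1)\mathcal D_c+4\ell\kappa\langle\operatorname{tr}P\rangle}.$$

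Hence $b(\kappa)$ in [4] cannot be $o(1/\kappa)$ unless every $\sigma_i$ vanishes.

For the second theorem, fix a unit vector $a\in\mathbb R^n$ and put

$$J_{i,a}=\limsup_{t\to\infty}a^\top(\mathcal P_i-P)a,\qquad \gamma_j=a^\top PG_jPa,\qquad\gamma=\sum_j\gamma_j .$$

**Theorem 2.** *Let $A,W,C_j$ be constant, and let $P_0$ be a stabilizing solution of the algebraic Riccati equation. Infima are over LTI filters of all orders.*

1. *There is a constant $c$, independent of the filter, such that for all $L\ge1$,*
$$\inf_{\Lambda\le L}J_{i,a}\ge\frac1{2L}\sum_{j\ne i}\big(d_{ij}-\tfrac12\big)^2\gamma_j-c\,L^{-5/4}.$$
2. *As $L\to\infty$,*
$$\inf_{\Lambda\le L}J_{i,a}\le\frac1{2L}\Big(\sum_{j\ne i}d_{ij}^2\,\gamma_j+o(1)\Big).$$
3. *As $L\to\infty$,*
$$\tfrac1{32}\bar d^{\,2}\gamma-o(1)\le L\inf_{\Lambda\le L}\max_iJ_{i,a}\le2\bar d^{\,2}\gamma+o(1).$$

**Remark 1.** The graph does not appear in Theorem 1 because information can be transported by fast oscillations, which contract no volume. The pole sum charges for these oscillations, and distance then reappears. The attaining filters have large coefficients and serve to establish sharpness, not as practical designs.

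**Remark 2.** Sliding-mode couplings are covered only through their smooth approximations. The model (1) also excludes the instantaneous forwarding of raw white-noise measurements, which would let every node run (3).

### 3.1 Volume Contraction and Excess Error

Let $\check x$ solve the first equation in (3) from a standard Gaussian initial value that is independent of everything else. By Assumption 1, $\mathbb E|\check x-\hat x|^2\to0$. Put $\zeta=(z,\check x)$. Divide $[0,T]$ into $m$ steps of length $h$, and write $t_k=kh$, $\zeta_k=\zeta(t_k)$ and $\Delta_k=v(t_{k+1})-v(t_k)$.

**Lemma 1.** *Let Assumption 1 hold and let the filter be admissible. There is $c_0$ such that, for all $T$, $h$ and measurable functions $\phi_k$ with $\phi_k(\zeta_{k+1})$ square integrable,*

$$\sum_{k<m}\mathbb E\Big\{\phi_k(\zeta_{k+1})^\top\Delta_k-\frac h2|\phi_k(\zeta_{k+1})|^2\Big\}\le c_0-\int_0^T\mathbb E\{\operatorname{div}f+\operatorname{tr}A_c\}\,dt .$$

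*Proof.* Condition on the trajectory of $x$. The measurements enter additively. Hence, given the increments of $v$ on $[t_k,t_{k+1}]$, the map $\Psi_k:\zeta_k\mapsto\zeta_{k+1}$ is a translate of the flow of an ordinary differential equation. It is injective and $C^1$ on its open domain, and Liouville's formula gives

$$\det\Psi_k'=\exp\int_{t_k}^{t_{k+1}}(\operatorname{div}f+\operatorname{tr}A_c)\,dt .$$

Let $Z_k(\zeta)=\exp\big(\phi_k(\zeta)^\top\Delta_k-\frac h2|\phi_k(\zeta)|^2\big)$, which has mean one for each fixed $\zeta$. Let $\pi_m$ be the Gaussian density with mean $(\bar z(T),x(T))$ and identity covariance. Define backward in $k$

$$\pi_k(\zeta)=\mathbb E_v\big\{\det\Psi_k'(\zeta)\,Z_k(\Psi_k\zeta)\,\pi_{k+1}(\Psi_k\zeta)\big\},$$

with zero integrand outside the domain of $\Psi_k$. Tonelli's theorem and a change of variables give

$$\int\pi_k\le\mathbb E_v\int Z_k\,\pi_{k+1}=\int\pi_{k+1}.$$

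Thus $\int\pi_0\le1$. Let $\pi$ be the density of $\zeta_0$. Since $v$ has independent increments,

$$\mathbb E\Big\{\frac{\pi_m(\zeta_m)}{\pi(\zeta_0)}\prod_{k<m}\det\Psi_k'(\zeta_k)\,Z_k(\zeta_{k+1})\ \Big|\ x\Big\}=\int\pi_0\le1 .$$

Average over $x$ and apply Jensen's inequality to the logarithm. This gives the claim with $\mathbb E\{\log\pi(\zeta_0)-\log\pi_m(\zeta_m)\}$ in place of $c_0$. That quantity is bounded uniformly in $T$, by (F3) and the boundedness of $\mathbb E|\check x-x|^2$. ∎

**Lemma 2.** *Under the same conditions, $\lambda\sigma_i\le\frac12\lambda^2J_i+\mathcal D+\mathcal D_c$ for every $\lambda>0$.*

*Proof.* Let $K^{(i)}$ be $K$ with its $i$th block replaced by zero. Put

$$\Sigma_i=K^{(i)}K^{(i)\top}=P(G-G_i)P,\qquad Y=(\Sigma_i^{1/2})^\dagger K^{(i)} .$$

Then $\|Y\|\le1$, the $i$th block of $Y$ vanishes, and $\operatorname{tr}(Y^\top K)=\operatorname{tr}\Sigma_i^{1/2}$.

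Let $\eta(t)=\check x(t)-g_i(t,z_i(t))$, which is a function of $t$ and $\zeta(t)$. We use Lemma 1 with $\phi_k(\zeta_{k+1})=\lambda Y(t_k)^\top\eta(t_{k+1})$. By (F1) and (F2), uniformly on $[0,T]$,

$$\eta(t_{k+1})=\check x(t_k)+\int_{t_k}^{t_{k+1}}K\,dv-g_i\Big(t_{k+1},\,z_i(t_k)+\int_{t_k}^{t_{k+1}}B_i\,dv_i\Big)+O_{L^2}(h).$$

The vector $Y(t_k)\Delta_k$ has mean zero and does not involve $v_i$. It is therefore independent of the first and third terms, and

$$\mathbb E\{\eta(t_{k+1})^\top Y(t_k)\Delta_k\}=\int_{t_k}^{t_{k+1}}\operatorname{tr}\big(Y(t_k)^\top K(t)\big)dt+O(h^{3/2})=h\operatorname{tr}\Sigma_i(t_k)^{1/2}+o(h).$$

Also $|\phi_k|\le\lambda|\eta(t_{k+1})|$, and $\mathbb E|\eta(t)|^2$ is continuous in $t$. Letting $h\to0$, we obtain

$$\lambda\int_0^T\operatorname{tr}\Sigma_i^{1/2}dt\le\frac{\lambda^2}2\int_0^T\mathbb E|\eta|^2dt-\int_0^T\mathbb E\{\operatorname{div}f+\operatorname{tr}A_c\}\,dt+c_0 .$$

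Divide by $T$ and take upper limits. By (4) and $\mathbb E|\check x-\hat x|^2\to0$, we have $\langle\mathbb E|\eta|^2\rangle\le J_i$. ∎

### 3.2 A Filter that Attains the Bound

**Lemma 3.** *Let Assumptions 1 and 2 hold. Fix a node $i$, $\epsilon>0$ and $\theta\in\{0,1\}$. Put $\Sigma=P(G-\theta G_i)P$ and $S=(\Sigma+\epsilon^2I)^{1/2}$. There is $c$ such that, for every sufficiently large $\lambda$ and every $\epsilon'>0$, some admissible linear filter satisfies*

$$\mathcal D\le\lambda\langle\operatorname{tr}S\rangle+c,\qquad J_i\le\frac{\langle\operatorname{tr}S\rangle}{2\lambda}+\epsilon' .$$

*If $\theta=0$, the second bound can be met at all nodes simultaneously.*

*Proof. Step 1: gathering.* Let $E$ be an oriented incidence matrix, so that $EE^\top=Q$. Node $j$ holds $u_j\in\mathbb R^n$, and each edge $e$ has a variable $q_e\in\mathbb R^n$ stored at one of its endpoints. They evolve as

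$$du_j=\Big[Au_j+\kappa\sum_{k\in\mathcal N_j}(u_k-u_j)-\omega\sum_eE_{je}q_e\Big]dt+NK_j(dy_j-C_ju_j\,dt),$$

$$\dot q_e=-q_e+\omega\sum_jE_{je}u_j .$$

Let $\delta_j=u_j-\hat x$, with average $\bar\delta$ and deviations $\tilde\delta_j=\delta_j-\bar\delta$. By (3), the noise driving $\delta_j$ is $NK_j\,d\nu_j-K\,d\nu$, which averages to zero over $j$. Hence

$$\dot{\bar\delta}=A_c\bar\delta-\sum_jPG_j\tilde\delta_j,\qquad \dot q=-q+\omega(E^\top\otimes I)\tilde\delta . \tag{5}$$

By Assumption 1, there is a bounded, uniformly positive definite $\Pi(t)$ with $\dot\Pi+\Pi A_c+A_c^\top\Pi=-I$. Put $\mathcal V=\bar\delta^\top\Pi\bar\delta+|\tilde\delta|^2+|q|^2$. In Itô's formula the terms containing $\omega$ cancel, and

$$\tfrac{d}{dt}\mathbb E\mathcal V\le\mathbb E\big\{-|\bar\delta|^2+c|\bar\delta||\tilde\delta|+(c-2\kappa\lambda_{\mathcal G})|\tilde\delta|^2-2|q|^2\big\}+c .$$

Fix $\kappa$ so large that the quadratic form is negative definite. Then $\mathbb E\mathcal V$ is bounded uniformly in $t$ and $\omega$. By (5),

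$$\tilde\delta=(\dot r+r)/\omega,\qquad r=(Q^\dagger E\otimes I)q, \tag{6}$$

and $\mathbb E|r|^2$ is bounded in the same way.

*Step 2: smoothing.* Node $i$ computes

$$d\hat x_i=\big[A\hat x_i+\lambda S(u_i-\hat x_i)\big]dt+\theta K_i(dy_i-C_i\hat x_i\,dt).$$

The matrix $S\succeq\epsilon I$ is bounded and has a bounded derivative. Thus $A_\lambda=A-\theta PG_i-\lambda S$ is UES for large $\lambda$. The difference $\eta=\hat x_i-\hat x$ satisfies

$$d\eta=(A_\lambda\eta+\lambda S\delta_i)\,dt+\theta K_i\,d\nu_i-K\,d\nu ,$$

where the noise has intensity $\Sigma$. Write $\eta=\eta^0+\eta^1$, with $\eta^0$ the response to the noise term from zero initial state. For $X=S/(2\lambda)$ and large $\lambda$,

$$A_\lambda X+XA_\lambda^\top+\Sigma-\dot X=-\epsilon^2I+O(1/\lambda)\preceq0 .$$

Therefore $\operatorname{cov}\eta^0\preceq S/(2\lambda)$ for all $t$.

The pair $\xi=(\bar\delta,\eta^1)$ solves $\dot\xi=\mathcal A\xi+\mathcal B\tilde\delta$. Here $\mathcal A$ is bounded, block triangular and UES, $\mathcal B$ and $\dot{\mathcal B}$ are bounded, and none of them depends on $\omega$. By (6), $\xi'=\xi-\mathcal Br/\omega$ solves

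$$\dot\xi'=\mathcal A\xi'+(\mathcal A\mathcal B+\mathcal B-\dot{\mathcal B})\,r/\omega .$$

Hence $\limsup_t\mathbb E|\eta^1|^2=O(\omega^{-2})$, and the bound on $J_i$ follows for large $\omega$. The other nodes may output $u_j$.

*Step 3: broadcasting, for $\theta=0$.* Take a spanning tree rooted at $i$, and let $\mu=1+\sup_t\|A\|$. A node $k$ with parent $j$ now runs

$$\dot{\hat x}_k=A\hat x_k+\mu(\hat x_j-\hat x_k)-\omega_kb_k,\qquad \dot b_k=-b_k+\omega_k(\hat x_k-\hat x_j).$$

Call an Itô process *regular* if its value, drift and diffusion coefficient have second moments bounded in time. Put $\psi_j=\dot{\hat x}_j-A\hat x_j$. At the root, $\psi_i=\lambda S(\delta_i-\eta)$ is regular.

Suppose that $\psi_j$ is regular, and put $e_k=\hat x_k-\hat x_j$ and $b_k'=b_k+\psi_j/\omega_k$. Then

$$\dot e_k=(A-\mu I)e_k-\omega_kb_k',\qquad db_k'=(-b_k'+\omega_ke_k)\,dt+(\psi_j\,dt+d\psi_j)/\omega_k .$$

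Itô's formula for $|e_k|^2+|b_k'|^2$ gives $\limsup_t\mathbb E|e_k|^2=O(\omega_k^{-2})$. It also shows that $\psi_k=-\mu e_k-\omega_kb_k$ is regular. Choosing the $\omega_k$ successively down the tree, we make every $\hat x_k-\hat x_i$ as small as desired in asymptotic mean square.

*Step 4: cost.* The frequencies $\omega,\omega_k$ occur only off the diagonal of the Jacobian, so they do not contribute to the divergence. Thus $\mathcal D\le\lambda\langle\operatorname{tr}S\rangle+c$. Condition (F3) holds with $\bar z$ equal to $x$ in the components $u_j,\hat x_j$ and to zero in the others. ∎

### 3.3 An Extremal Problem for Impulse Responses

Let $\mathcal F_d$ be the set of real functions $e(t)$ whose Laplace transform $\mathcal Le$ is rational, strictly proper and stable, and which satisfy

$$e(0)=1,\qquad e^{(r)}(0)=0\quad(0<r<d).$$

**Lemma 4.** *If $e\in\mathcal F_d$ and the moduli of the poles of $\mathcal Le$ sum to at most $L$, then*

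$$\|e\|_2^2\ge\frac{(d-\frac12)^2}{2L}.$$

*Proof.* The function $T(s)=1-s\,\mathcal Le(s)$ satisfies $T(0)=1$ and is $O(s^{-d})$ at infinity. Hence

$$T(s)=\prod_{k=1}^M\frac{1+\alpha_ks}{1+\beta_ks},\qquad \operatorname{Re}\beta_k>0,\qquad\sum_k|\beta_k|^{-1}\le L,$$

and at least $d$ of the $\alpha_k$ are zero. Both lists are closed under conjugation. Put

$$\tau(u)=T(\mathrm i/u)=\prod_k\frac{u+\mathrm i\alpha_k}{u+\mathrm i\beta_k}.$$

Parseval's identity, with frequency $1/u$, gives $2\pi\|e\|_2^2=\int_{\mathbb R}|1-\tau|^2du$.

The function $\tau$ is analytic in the closed upper half-plane, and $1-\tau=\mathrm i\sum_k(\beta_k-\alpha_k)/u+O(u^{-2})$. Closing the contour gives $\int\operatorname{Re}(1-\tau)\,du=\pi\sum_k(\beta_k-\alpha_k)$. Since $|1-\tau|^2=|\tau|^2-1+2\operatorname{Re}(1-\tau)$,

$$\|e\|_2^2=\sum_k(\beta_k-\alpha_k)+\frac1{2\pi}\int_{\mathbb R}(|\tau|^2-1)\,du . \tag{7}$$

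Fix $R>0$. In the integral of $|\tau|^2$, discard the interval $|u|<R$ and substitute $u^2=\xi^2+R^2$. For $U>R$ and $U'=\sqrt{U^2-R^2}$, this gives

$$\int_{-U}^U|\tau|^2du\ge\int_{-U'}^{U'}p(\xi)\,d\xi,\qquad p(\xi)=\Big(\frac{\xi^2}{\xi^2+R^2}\Big)^{1/2}\prod_k\frac{\xi^2+R^2+\alpha_k^2}{\xi^2+R^2+\beta_k^2}\ge0 .$$

Since $p\ge1+\log p$ and $U-U'\to0$, the integral in (7) is at least $\int_{\mathbb R}\log p\,d\xi$. We evaluate this with the formula $\int_{\mathbb R}\log|1+b^2/\xi^2|\,d\xi=2\pi|\operatorname{Re}b|$, valid for complex $b$. With principal square roots, the result is

$$\|e\|_2^2\ge-\frac R2+\sum_k\big[\varphi(\alpha_k)-\varphi(\beta_k)\big],\qquad\varphi(b)=\operatorname{Re}\big(\sqrt{R^2+b^2}-b\big). \tag{8}$$

Clearly $\varphi(0)=R$, and $\varphi(b)\ge0$ if $\operatorname{Re}b\le0$. Let $\operatorname{Re}b>0$ and $b'=\sqrt{R^2+b^2}$. Then $\operatorname{Re}b'>0$, and the imaginary parts of $b$ and $b'$ have the same sign. Therefore $|b'-b|\le|b'+b|$. Since $(b'-b)(b'+b)=R^2$, we can write

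$$b'-b=R\varrho\exp(\mathrm i\vartheta),\qquad0<\varrho\le1,\quad|\vartheta|<\pi/2 .$$

Thus $\varphi(b)>0$. Moreover,

$$2|b|\,\varphi(b)=R^2\cos\vartheta\,\big|1-\varrho^2\exp(2\mathrm i\vartheta)\big|\le R^2\max\{\cos\vartheta,|\sin2\vartheta|\}\le R^2,$$

where the first inequality uses convexity in $\varrho^2\in[0,1]$.

So $\sum_k\varphi(\alpha_k)\ge dR$ and $\sum_k\varphi(\beta_k)\le R^2L/2$. By (8), $\|e\|_2^2\ge(d-\frac12)R-R^2L/2$. Take $R=(d-\frac12)/L$. ∎

**Lemma 5.** *For $M\ge d$ there are $e_{d,M}\in\mathcal F_d$, with transforms whose denominators divide $(s+1)^M$, such that $M\|e_{d,M}\|_2^2\to d^2/2$ as $M\to\infty$.*

*Proof.* The Laguerre functions $l_k$, with transforms $(s-1)^k/(s+1)^{k+1}$, are orthogonal and have squared norm $\frac12$. Expanding at infinity shows that $l_k^{(r)}(0)$ is a polynomial in $k$ of degree $r$, with leading coefficient $(-2)^r/r!$.

Let $e_{d,M}$ be the element of least norm in $\mathcal F_d\cap\operatorname{span}\{l_0,\dots,l_{M-1}\}$. Its squared norm is $\frac12[\Gamma^{-1}]_{00}$, where

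$$\Gamma_{rr'}=\sum_{k<M}l_k^{(r)}(0)\,l_k^{(r')}(0),\qquad0\le r,r'<d .$$

Multiply row and column $r$ of $\Gamma/M$ by $r!/(-2M)^r$, which equals one for $r=0$. The result converges to the Hilbert matrix $[1/(r+r'+1)]$. The $(0,0)$ entry of its inverse is the sum of the squared orthonormal Legendre polynomials of $[0,1]$ at zero, namely $\sum_{r<d}(2r+1)=d^2$. ∎

### 3.4 Proof of Theorem 1 and Corollary 1

Item 1 follows by optimizing over $\lambda$ in Lemma 2. It also gives the lower bound in item 2.

For the upper bound in item 2, use Lemma 3 with $\theta=1$, so that $\langle\operatorname{tr}S\rangle\le\sigma_i+n\epsilon$. Taking $\lambda=(D-c)/(\sigma_i+n\epsilon)$ and letting $\epsilon'\to0$ gives

$$\inf_{\mathcal D\le D}J_i\le\frac{(\sigma_i+n\epsilon)^2}{2(D-c)} .$$

Let $D\to\infty$ and then $\epsilon\to0$. The same argument with $\theta=0$ gives the upper bound in item 3.

For the lower bound in item 3, put $\Sigma=PGP$ and $\Sigma_i=P(G-G_i)P\preceq\Sigma$. Then $\|\Sigma_i^{1/2}(\Sigma^{1/2})^\dagger\|\le1$, so

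$$\operatorname{tr}\Sigma_i^{1/2}\ge\operatorname{tr}\big(\Sigma_i(\Sigma^{1/2})^\dagger\big).$$

Since $\sum_i\Sigma_i=(N-1)\Sigma$, summing over $i$ gives $\sum_i\sigma_i\ge(N-1)\sigma$. Apply item 1 at the node with the largest $\sigma_i$.

For the corollary, UES error dynamics make $J_i$ independent of the initial estimates, so we may initialize as in (F2). By (2),

$$-\operatorname{div}f=\sum_j\operatorname{tr}\big(NP_jG_j-A+\kappa|\mathcal N_j|P_j\big)=-N\operatorname{tr}A_c+2\ell\kappa\operatorname{tr}P+o(1).$$

Thus $\mathcal D\le N\mathcal D_c+2\ell\kappa\langle\operatorname{tr}P\rangle$, and item 1 applies. ∎

### 3.5 Proof of Theorem 2

*Item 1.* The noise $v$ is independent of $x$ and $z(0)$. By (4), $J_{i,a}$ is at least the energy of the impulse response from $v$ to $a^\top(\hat x-\hat x_i)$.

Take $j\ne i$ and $d=d_{ij}$. Let $k$ be a column of $K_j$ and $b$ the matching column of $B_j$. The corresponding response is

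$$e(t)=a^\top\exp(A_ct)\,k-a^\top H_i\,[\exp(Ft)]_{ij}\,b .$$

The block $[F^r]_{ij}$ vanishes for $r<d$. Hence $e^{(r)}(0)=a^\top A_c^rk$ for $r<d$, whatever the filter. We remove these derivatives at small cost. With $\rho=\sqrt L$, let

$$\chi_r(t)=\frac{t^r}{r!}\exp(-\rho t)\sum_{m<d-r}\frac{(\rho t)^m}{m!},\qquad \tilde e=e-\sum_{0<r<d}e^{(r)}(0)\,\chi_r .$$

Since $\chi_r=t^r/r!+O(t^d)$, the function $\tilde e/e(0)$ belongs to $\mathcal F_d$ whenever $e(0)\ne0$. Its poles come from $F$, $A_c$ and $(s+\rho)^d$, so their moduli sum to at most $L+c\sqrt L$. Also $\|e-\tilde e\|_2\le c\rho^{-3/2}=cL^{-3/4}$. Lemma 4 gives

$$\|e\|_2\ge\frac{|a^\top k|\,(d-\frac12)}{\sqrt{2(L+c\sqrt L)}}-cL^{-3/4},$$

which is trivial if $e(0)=0$. It follows that

$$\|e\|_2^2\ge\frac{(a^\top k)^2(d-\frac12)^2}{2L}-cL^{-5/4}.$$

Sum over the columns and over $j$, using $|K_j^\top a|^2=\gamma_j$.

*Item 2.* Node $j$ runs $d\xi_j=A_c\xi_j\,dt+K_j\,dy_j$ and forms $\vartheta_j=a^\top\xi_j$. Up to a decaying transient, $\sum_j\vartheta_j=a^\top\hat x$.

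Fix $M\ge2\bar d$, and for $d\le2\bar d$ put $U_d(s)=s\,\mathcal Le_{d,M}(s)$. Let $r(s)$ be the remainder of $(s+1)^{n+2\bar d}$ on division by $\det(sI-A)$. Define

$$V(s)=1-\frac{r(s)}{(s+1)^{n+2\bar d}},\qquad T_d(s)=1-V(s)\,U_d(s/\rho),$$

where $\rho>0$ is now a free parameter. Then $T_d=O(s^{-d})$ at infinity, and $V(s)(sI-A)^{-1}$ is stable even if $A$ is not.

Each $\vartheta_j$ with $j\ne i$ travels along a shortest path to $i$, passing through one lag $1/(s+1)$ at each successive node. Node $i$ applies the proper transfer function $(s+1)^{d_{ij}}T_{d_{ij}}(s)$ to this signal, sums the results and adds $\vartheta_i$. This is its estimate of $a^\top x$.

These transfer functions have one output and the common denominator $(s+\rho)^M(s+1)^{n+2\bar d}$. A single observer-form realization therefore serves all of them. The matrix $F$ is block triangular and Hurwitz, and $\Lambda=M\rho+c$ with $c$ independent of $\rho$.

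Up to decaying transients,

$$a^\top(\hat x-\hat x_i)=\sum_{j\ne i}V(s)\,U_{d_{ij}}(s/\rho)\,\vartheta_j . \tag{9}$$

The transfer function from $x(0)$ and $w$ to $V\vartheta_j$ is stable and $O(s^{-2})$. Since $|U_d(\mathrm i\omega/\rho)|\le c\min\{1,|\omega|/\rho\}$, the contribution of $w$ to the variance of (9) is $O(\rho^{-2})$, and that of $x(0)$ decays in time.

The transfer function from $v_j$ to $V\vartheta_j$ is $h_j(s)=V(s)\,a^\top(sI-A_c)^{-1}K_j$. The product $s\,h_j(s)$ is bounded on the imaginary axis and tends to $a^\top K_j$. By dominated convergence, the contribution of $v_j$, with $d=d_{ij}$, is

$$\frac1{2\pi\rho}\int_{\mathbb R}|\mathcal Le_{d,M}(\mathrm i\omega)|^2\,|\rho\omega\,h_j(\mathrm i\rho\omega)|^2d\omega=\frac{\|e_{d,M}\|_2^2\,\gamma_j+o(1)}{\rho}.$$

With $\rho=(L-c)/M$, we get $LJ_{i,a}\to M\sum_{j\ne i}\|e_{d_{ij},M}\|_2^2\,\gamma_j$ as $L\to\infty$. Now let $M\to\infty$ and use Lemma 5.

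*Item 3.* Let $i,i'$ be nodes at distance $\bar d$. For every $j$,

$$(d_{ij}-\tfrac12)_++(d_{i'j}-\tfrac12)_+\ge\bar d/2 ,$$

so the squares of the two terms sum to at least $\bar d^{\,2}/8$. Averaging item 1 over $i$ and $i'$ gives the lower bound.

For the upper bound, send every $\vartheta_j$ to node 1 through exactly $\bar d$ lags, placing surplus lags at the destination. Node 1 applies $(s+1)^{2\bar d}T_{2\bar d}$ to the sum. The result is sent to each node through exactly $\bar d$ further lags. Every node then holds $T_{2\bar d}\sum_j\vartheta_j$, and again $\Lambda=M\rho+c$. The computation of item 2 gives the constant $(2\bar d)^2\gamma/2$. ∎

## 4 Analytical Example

Consider a path with $N$ nodes and a scalar system with $A=0$ and $W=1$. Only the first node measures, with $C_1=1$, and we take $P_j=P=1$. For the last node, the optimal asymptotic value of $\mathcal DJ_N$ is $\frac12$ by Theorem 1. By Theorem 2, that of $\Lambda J_N$ lies between $\frac12(N-\frac32)^2$ and $\frac12(N-1)^2$.

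For ODEFTC, $-F=\kappa Q+\operatorname{diag}(N,0,\dots,0)$ is tridiagonal and positive definite. Hence

$$\Lambda=\mathcal D=N+2(N-1)\kappa .$$

Let $p_0\le\dots\le p_{N-1}$ be the eigenvalues of $-F$. As $\kappa\to\infty$, the ratios $p_k/\kappa$ with $k\ge1$ tend to the nonzero eigenvalues $\mu_k$ of $Q$. Since $\prod_kp_k=N\kappa^{N-1}$ and $\prod_k\mu_k=N$, we have $p_0\to1$.

The transfer function from the measurement to $\hat x_N$ is $\prod_kp_k/(s+p_k)$. Its impulse response is the density of a sum of independent exponential variables with rates $p_k$. The response $e$ of $\hat x-\hat x_N$ to $v_1$ therefore satisfies $e(t/\kappa)\to\Pr(\tau>t)$, where $\tau$ is a sum of independent exponential variables with rates $\mu_k$. Let $\tau'$ be an independent copy of $\tau$. Fatou's lemma gives

$$\liminf_{\kappa\to\infty}\kappa J_N\ge\int_0^\infty\Pr(\tau>t)^2dt=\mathbb E\min\{\tau,\tau'\}\ge\sum_k\frac1{2\mu_k}=\frac{N^2-1}{12}.$$

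Consequently,

$$\liminf_{\kappa\to\infty}\Lambda J_N\ge\frac{(N-1)^2(N+1)}6 .$$

At equal pole sum, the excess error of ODEFTC at the last node is asymptotically at least $(N+1)/3$ times the optimum. At equal contraction rate, the factor is at least $(N-1)^2(N+1)/3$.

## 5 Conclusions

Within the admissible class, neither nonlinear couplings nor additional states improve the order at which a distributed filter approaches the Kalman–Bucy filter. The excess error is at best inversely proportional to the contraction rate, and the optimal constant is explicit when the sensor models have bounded derivatives. For LTI systems and filters with a budget on the pole sum, the constant grows with the square of the distance to the sensors. The constant of ODEFTC can be far from optimal, by a factor at least linear in $N$ on a path.

Two questions remain open: whether $(d-\frac12)^2$ in Lemma 4 can be replaced by $d^2$, and whether Theorem 2 has a counterpart for time-varying or nonlinear filters.
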